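# ALMOST DIAGONALIZATION OF COVARIANCE OPERATORS WITH AN ARBITRARY STATIONARITY LENGTH

Claude

*Autonomous unpublished manuscript*

Mallat, Papanicolaou and Zhang proved that a pseudodifferential covariance operator on the line is almost diagonal in a local cosine basis if its stationarity length is bounded below and Hölder of order less than 1/2. We show that, for symmetric operators, the length needs no regularity and may also depend on frequency. If the symbol has $r\ge1$ derivatives in each variable at this length, its matrix in an adapted tight frame decays like $D^{-r+\delta}$ for every $\delta>0$, where $D$ is the time-frequency area spanned by two atoms. Keeping $O(K\log^2K)$ coefficients per row leaves an error $O(K^{1/2-r+\delta})$ in operator norm. For smooth symbols there is a converse. When the length depends only on time and is locally bounded below, the estimates hold in a local cosine basis, where both exponents are optimal up to $\delta$.

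**Contents**

1. Introduction
2. Locally stationary processes
3. Pseudodifferential covariance operators
4. Examples

Appendix A. Proof of Theorem 2.1
Appendix B. Proof of Theorems 3.1 and 3.3
Appendix C. Proof of Theorem 3.2

**1. Introduction.** Estimating a covariance from little data requires a system of functions in which its matrix is sparse. Mallat, Papanicolaou and Zhang [16] found such a system for processes that are nearly stationary over a length $l(t)$ around each time $t$. Their main theorem gives an adapted local cosine basis when the time-varying spectrum is infinitely smooth at the scale $l$, and $l$ is bounded below and Hölder of order $\alpha<1/2$. Estimators built on these bases were developed by Donoho, Mallat, von Sachs and Samuelides [8].

Almost diagonalization has since been studied in much greater generality. Gröchenig and Rzeszotnik [11] characterized symbols of constant length by their Gabor matrices, and Borup [2] used brushlets to work with scales that vary like a power. Pilipović and Prangoski [17] characterized all the Weyl–Hörmander classes by continuous families of wave packets. As in the calculi of Beals and Fefferman [1] and Hörmander [13], the underlying metric, here $l^{-2}dt^2+l^2d\omega^2$, must be slowly varying and temperate. Dencker [7] made temperance a local condition by restricting the supports of the kernels. Some condition is unavoidable for general operators, since the length $1+|t|$ already admits unbounded ones.

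A covariance operator, however, is symmetric. We prove that on the line symmetry replaces every regularity condition on the length, even when the length is a function $l(t,\omega)$ of time and frequency. The closest precedent is the work of Bourdaud [3] and Hörmander [14] on operators of type $(1,1)$, which correspond to the single length $(1+|\omega|)^{-1}$. The idea that a condition on the adjoint restores boundedness is taken from them. Our result applies to all lengths with uniform constants, requires only one derivative in each variable, and gives rates of sparse approximation. We measure decay by a time-frequency area rather than by a difference of indices. This recovers the theorem of [16] under its hypotheses, and examples show that the change is necessary in general.

Section 2 regularizes the length and introduces the adapted frames. Section 3 states the main theorem, its converse and its local cosine form. Section 4 shows what cannot be improved. The longer proofs are in the appendices.

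**2. Locally stationary processes.** We first recall the model and the theorem of [16]. We then show that any length can be replaced by a Lipschitz one, and attach a tight frame to each Lipschitz length.

2.1. *Time-varying spectrum.* The covariance operator $T$ of a zero-mean, possibly generalized, process $X$ is defined on the Schwartz space $\mathcal S$ by $\langle Tf,g\rangle=E\{\langle f,X\rangle\overline{\langle g,X\rangle}\}$. It is *symmetric*: $\langle Tf,g\rangle=\overline{\langle Tg,f\rangle}$. We write $\hat f(\omega)=\int f(t)e^{-it\omega}dt$, $\|\cdot\|$ for the $\mathbf L^2$ norm and $\|\cdot\|_s$ for the operator norm. For a bounded measurable $\sigma$ and $f,g\in\mathcal S$, put
$$[\sigma](f,g)=\frac1{2\pi}\iint\sigma(t,\omega)\hat f(\omega)\overline{g(t)}e^{it\omega}\,dt\,d\omega. \tag{1}$$
The operator $T$ has the *symbol*, or time-varying spectrum, $\Lambda$ if $\langle Tf,g\rangle=[\Lambda](f,g)$. We say that $\Lambda$ has *smoothness $r$ at the length* $l:\mathbb R^2\to(0,\infty)$ if the following derivatives are continuous and
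$$|\partial_t^k\partial_\omega^j\Lambda(t,\omega)|\le A\,l(t,\omega)^{j-k},\qquad 0\le k,j\le r. \tag{2}$$
Smoothness $\infty$ means that (2) holds for every $r$, with $A$ depending on $r$.

Let $a_p$ increase from $-\infty$ to $+\infty$, and set $l_p=a_{p+1}-a_p$ and $\xi_{p,k}=\pi(k+\frac12)/l_p$. Take real windows $g_p$ supported in $[a_p-\rho_p,a_{p+1}+\rho_{p+1}]$, where $\rho_p+\rho_{p+1}\le l_p$. Suppose that $\sum g_p^2=1$ and that $g_p(t)=g_{p-1}(2a_p-t)$ for $|t-a_p|\le\rho_p$. Then
$$\phi_{p,k}(t)=\sqrt{2/l_p}\;g_p(t)\cos[\xi_{p,k}(t-a_p)],\qquad p\in\mathbb Z,\ k\ge0, \tag{3}$$
is an orthonormal basis of $\mathbf L^2(\mathbb R)$ [6], called a local cosine basis.

Theorem 2.3 of [16] assumes smoothness $\infty$ at a length $l(t)$ such that
$$\inf l>0,\qquad |l(t)-l(s)|\le C|t-s|^\alpha, \tag{4}$$
with $\alpha<1/2$. It produces a local cosine basis in which, for some $\mu<1$ and every $n$,
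$$\frac{\max(l_p,l_q)}{\min(l_p,l_q)}\le C|p-q|^\mu\qquad(p\ne q), \tag{5}$$
$$|\langle T\phi_{p,k},\phi_{q,j}\rangle|\le\frac{Q_n}{(1+|p-q|^n)\,(1+|\max(l_p,l_q)(\xi_{p,k}-\xi_{q,j})|^n)}. \tag{6}$$

2.2. *Regularization of the length.* Fix $\varepsilon=10^{-3}$. A length $\lambda:\mathbb R^2\to(0,\infty)$ is *regular* if
$$|\lambda(t,\omega)-\lambda(s,\omega)|\le\varepsilon|t-s|,\qquad\Big|\frac1{\lambda(t,\omega)}-\frac1{\lambda(t,\eta)}\Big|\le\varepsilon|\omega-\eta|. \tag{7}$$
A regular length need not be temperate, and it may approach both $0$ and $\infty$.

PROPOSITION 2.1. *Suppose that $l$ and $1/l$ are locally bounded, and define*
$$l_1(t,\omega)=\inf_s\{l(s,\omega)+\varepsilon|t-s|\},\qquad\frac1{\lambda(t,\omega)}=\inf_\eta\Big\{\frac1{l_1(t,\eta)}+\varepsilon|\omega-\eta|\Big\}. \tag{8}$$
*Then $\lambda$ is regular, and* (2) *implies the same inequalities with $\lambda$ and $\varepsilon^{-2r}A$ in place of $l$ and $A$. If $l$ depends only on $t$, local boundedness of $1/l$ is enough, and $\lambda=l_1$.*

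PROOF. Local boundedness makes both infima positive. The function $l_1$ is $\varepsilon$-Lipschitz in $t$, and $1/\lambda$ is $\varepsilon$-Lipschitz in $\omega$. Moreover,
$$\lambda(t,\omega)=\sup_\eta\frac{l_1(t,\eta)}{1+\varepsilon|\omega-\eta|\,l_1(t,\eta)},$$
and $x\mapsto x/(1+cx)$ is 1-Lipschitz on $[0,\infty)$ for $c\ge0$. This proves (7).

For $k\ge j$, (2) holds with $l_1$ because $l_1\le l$. For $k<j$, expand in $t$ around any $s$, to order $j-k$. The remainder involves $\partial_t^j\partial_\omega^j\Lambda$, which is bounded by $A$ everywhere. Therefore
$$|\partial_t^k\partial_\omega^j\Lambda(t,\omega)|\le A\sum_{m=0}^{j-k}l(s,\omega)^{j-k-m}\frac{|t-s|^m}{m!}\le A\varepsilon^{-r}\big(l(s,\omega)+\varepsilon|t-s|\big)^{j-k}.$$
The infimum over $s$ gives (2) for $l_1$. The same argument with the variables exchanged passes from $l_1$ to $\lambda$. □

Local boundedness only serves to make $\lambda$ independent of the symbol. If (2) holds with any positive $l$, let
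$$P=\max\Big(1,\max_{k<j}|A^{-1}\partial_t^k\partial_\omega^j\Lambda|^{1/|j-k|}\Big),$$
and define $P'$ in the same way with $k>j$. Then $P\le\max(1,l)$ and $P'\le\max(1,1/l)$, so (2) holds with the continuous length $P/P'$. For smoothness $\infty$, use constants $A_{k,j}$ that also exceed $|\partial_t^k\partial_\omega^j\Lambda|$ on the disc of radius $k+j$ about the origin. The maxima are then locally finite.

From now on $\lambda$ is regular. For $z=(t,\omega)$ and $z'=(t',\omega')$, write $\lambda_z=\lambda(z)$ and
$$\Delta_t=|t-t'|+\lambda_z+\lambda_{z'},\qquad\Delta_\omega=|\omega-\omega'|+\lambda_z^{-1}+\lambda_{z'}^{-1},\qquad D(z,z')=\Delta_t\Delta_\omega\ge4. \tag{9}$$
Let $H_z$ be the box centered at $z$ with sides $\lambda_z/4$ and $1/(4\lambda_z)$. Up to a bounded factor, $D(z,z')$ is the area of the smallest rectangle containing $H_z$ and $H_{z'}$. The triangle inequality gives $\Delta_t(z,z'')\le\Delta_t(z,z')\Delta_t(z',z'')/\lambda_{z'}$, and similarly for $\Delta_\omega$. Hence
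$$D(z,z'')\le D(z,z')\,D(z',z''). \tag{10}$$

A set $Z$ is *separated* if the boxes $H_z$, $z\in Z$, are disjoint. If $D(z,z')\le K$, then $H_{z'}$ lies in the region of points $(s,\eta)$ with $(|s-t|+\lambda_z)(|\eta-\omega|+\lambda_z^{-1})\le K$. Its area is at most $4K\log K$. Thus, for separated $Z$, any $z\in\mathbb R^2$ and $K\ge1$,
$$\#\{z'\in Z:D(z,z')\le K\}\le64K\log K,\qquad\sum_{z'\in Z}D(z,z')^{-2}\le C. \tag{11}$$

2.3. *Time-frequency atoms.* Without temperance, an atom must be especially small wherever the length differs greatly from its own. For $z=(t,\omega)$ and $M\ge4$, define $u=u_z(M)$ and $w=w_z(M)$ by
$$u=M\min_{|s-t|\le u}\lambda(s,\omega),\qquad w=M\min_{|\eta-\omega|\le w}\frac1{\lambda(t,\eta)}. \tag{12}$$
Each equation has a unique solution, because its right side is positive, continuous and nonincreasing in the unknown.

DEFINITION 1. A function $f$ is an *atom at $z$*, with bounds $(c_n)_{n\ge0}$, if $\|f\|\le c_0$ and, for all $M\ge4$ and $n\ge1$,
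$$\|f\|_{\mathbf L^2(|s-t|\ge u_z(M)/20)}+\|\hat f\|_{\mathbf L^2(|\eta-\omega|\ge w_z(M)/20)}\le c_nM^{-n}.$$

Atoms belong to $\mathcal S$ (Lemma A.1). The next theorem shows that there are enough of them to represent every signal.

THEOREM 2.1. *Let $\lambda$ be regular and let $Z$ be a maximal separated set. There are functions $\varphi_{z,m}$, $z\in Z$, $m\ge1$, such that*
$$\sum_{z,m}|\langle f,\varphi_{z,m}\rangle|^2=\|f\|^2\qquad\text{for all }f\in\mathbf L^2(\mathbb R).$$
*For every $N$, the function $m^N\varphi_{z,m}$ is an atom at $z$, with bounds that depend only on $N$.*

The construction, in Appendix A, cuts the plane repeatedly in time or in frequency. Recursive splittings of this kind were used by Herley, Kovačević, Ramchandran and Vetterli [12] and by Thiele and Villemoes [18]. Stopping rules in phase space are central to Fefferman [10]. The last step takes eigenvectors of localized positive operators, an idea used by Dörfler and Romero [9].

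**3. Pseudodifferential covariance operators.** We now show that these frames compress every symmetric operator satisfying (2).

3.1. *Sparse approximation.* For $K\ge2$, define
$$B_Kf=\sum_{mm'D(z,z')\le K}\langle T\varphi_{z,m},\varphi_{z',m'}\rangle\,\langle f,\varphi_{z,m}\rangle\,\varphi_{z',m'}.$$
By (11), at most $CK\log^2K$ coefficients are kept in each row and each column. The following is our main result.

THEOREM 3.1. *Let $l(t,\omega)$ be any positive function such that $l$ and $1/l$ are locally bounded. Let $\lambda$ be given by* (8)*, and let $\{\varphi_{z,m}\}$ be the frame of Theorem* 2.1*. Suppose that $T$ is symmetric and that its symbol satisfies* (2) *for an integer $r\ge1$. Then $\|T\|_s\le CA$ and, for $0<\delta<1/2$,*
$$|\langle T\varphi_{z,m},\varphi_{z',m'}\rangle|\le\frac{C_{r,\delta}\,A}{(mm'D(z,z'))^{r-\delta}}, \tag{13}$$
$$\|T-B_K\|_s\le\frac{C_{r,\delta}\,A}{K^{r-1/2-\delta}}. \tag{14}$$
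*The constant $C$ is absolute, and $C_{r,\delta}$ depends only on $r$ and $\delta$.*

Appendix B contains the proof. Since the constants do not involve $l$, the length can be eliminated from the norm bound.

COROLLARY 3.1. *Let $T$ be symmetric, with a bounded symbol $\Lambda$ such that $\Lambda$, $\partial_t\Lambda$, $\partial_\omega\Lambda$ and $\partial_t\partial_\omega\Lambda$ are continuous. Then*
$$\|T\|_s\le C\sup_{t,\omega}\Big(|\Lambda|+|\partial_t\Lambda\;\partial_\omega\Lambda|^{1/2}+|\partial_t\partial_\omega\Lambda|\Big).$$

PROOF. Let $A\in(0,\infty)$ be the supremum. Then (2) holds with $r=1$ and $l=(A+|\partial_\omega\Lambda|)/(A+|\partial_t\Lambda|)$. □

The Calderón–Vaillancourt theorem [4], in the form proved by Hwang [15], bounds $\|T\|_s$ by the suprema of these four functions. For symmetric operators, Corollary 3.1 allows both first derivatives to be unbounded, provided their pointwise product is bounded.

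3.2. *A converse, and filtering of white noise.* Rapid decay of the matrix forces the symbol estimates.

THEOREM 3.2. *Let $\lambda$ be regular and let $T$ be a bounded operator such that, for every $n$,*
$$|\langle T\varphi_{z,m},\varphi_{z',m'}\rangle|\le Q_n\,(mm'D(z,z'))^{-n}. \tag{15}$$
*Then $T$ has a symbol of smoothness $\infty$ at the length $\lambda$.*

This is proved in Appendix C. Thus a bounded symmetric operator has a symbol of smoothness $\infty$ at some length if and only if it satisfies (15) in the frame of some regular length. The two theorems also apply to time-varying filters, which are treated under (4) in Theorem 2.4 of [16].

COROLLARY 3.2. *Let $l$ and $\lambda$ be as in Theorem* 3.1*. Suppose that $L$ and $L^*$ both have symbols of smoothness $\infty$ at the length $l$. Then $LL^*$, the covariance of white noise filtered by $L$, satisfies* (15) *and has a symbol of smoothness $\infty$ at the length $\lambda$.*

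PROOF. Theorem 3.1 applies to $L+L^*$ and $i(L-L^*)$, so $L$ and $L^*$ are bounded and satisfy (15). By (10) and (11), products preserve (15). Theorem 3.2 gives the symbol. □

3.3. *Local cosine approximations.* When the length depends only on time, an orthonormal basis can be used. Set $a_0=0$ and $a_{p+1}=a_p+\lambda(a_p)$ for all $p\in\mathbb Z$. This determines the sequence, since $t\mapsto t+\lambda(t)$ is an increasing bijection. It tends to $\pm\infty$, since $\lambda$ is continuous and positive. As in [16], take $\rho_p=\min(l_{p-1},l_p)/2$ and
$$g_p(t)=\beta\Big(\frac{t-a_p}{\rho_p}\Big)\,\beta\Big(\frac{a_{p+1}-t}{\rho_{p+1}}\Big).$$
Here $\beta\ge0$ is a fixed smooth function that vanishes for $t\le-1$ and satisfies $\beta^2(t)+\beta^2(-t)=1$. The area (9) becomes
$$D_{p,k,q,j}=(|a_p-a_q|+l_p+l_q)\,(|\xi_{p,k}-\xi_{q,j}|+l_p^{-1}+l_q^{-1}).$$

THEOREM 3.3. *Let $l(t)$ be any positive function with $1/l$ locally bounded. Suppose that $T$ is symmetric and satisfies* (2) *with $r\ge1$. Then $\|T\|_s\le CA$ and, in the basis above, for $0<\delta<1/2$,*
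$$|\langle T\phi_{p,k},\phi_{q,j}\rangle|\le C_{r,\delta}\,A\,D_{p,k,q,j}^{-r+\delta}.$$
*The operator $B_K$ that keeps the entries with $D_{p,k,q,j}\le K$ has at most $64K\log K$ entries per row and satisfies* (14)*.*

This is also proved in Appendix B. It contains the theorem of [16].

COROLLARY 3.3. *In Theorem* 3.3*, assume smoothness $\infty$. Then* (6) *holds if, for some $C,N$ and all $s<t$,*
$$\int_s^t\frac{dx}{\lambda(x)}\le C\Big(1+\frac{t-s}{\min(\lambda(s),\lambda(t))}\Big)^N. \tag{16}$$
*Every monotone $l$ satisfies* (16)*. So does every $l$ satisfying* (4) *with $0\le\alpha<1$, and in that case* (5) *holds with $\mu=\alpha/(1-\alpha)$.*

PROOF. The area $D_{p,k,q,j}$ dominates both $1+|a_p-a_q|/\min(l_p,l_q)$ and $1+\max(l_p,l_q)|\xi_{p,k}-\xi_{q,j}|$. Each interval $[a_p,a_{p+1}]$ contributes at least $1/2$ to the integral in (16). Hence $|p-q|\le CD_{p,k,q,j}^N$, and (6) follows by taking $r$ large. If $l$ is monotone, so is $\lambda$, and (16) holds with $N=1$.

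Under (4) we have $l(t)\le C(l(s)+\varepsilon|t-s|)$, so $\lambda\le l\le C\lambda$. If $l\ge l(s)/2$ on $[s,t]$, then (16) is immediate. Otherwise $l(s)\le C(t-s)^\alpha$, and the integral is at most $C(t-s)\le C'((t-s)/l(s))^{1/(1-\alpha)}$. Finally, let $b$ and $b'$ be the largest and smallest of $l_p,\dots,l_q$. Then $b\le Cb'+C((q-p)b)^\alpha$. Since $b'$ is bounded below, this gives (5). □

The case $\alpha<1$ lies within the temperate theory and is included for comparison. The new content of Theorems 3.1 and 3.3 is the absence of any such condition, together with the rates at finite smoothness.

**4. Examples.** We first check that symmetry cannot be omitted. The example is Ching's [5], with time and frequency exchanged. Let $\psi$ be smooth, supported in $(3/4,3/2)$ and equal to 1 near 1. The operator
$$Lf(t)=\sum_{m\ge0}\psi(2^{-m}t)f(t-2^m)$$
has the symbol $\sum_m\psi(2^{-m}t)e^{-i2^m\omega}$, of smoothness $\infty$ at the length $1+|t|$. If $f\neq0$ is smooth with compact support, $Lf$ contains infinitely many disjoint translates of $f$. So $Lf\notin\mathbf L^2$.

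PROPOSITION 4.1. *Neither exponent $r$ nor $r-1/2$ in Theorem* 3.3 *can be increased, even for real covariance operators with $l=1$.*

PROOF. Here $a_p=p$. For an integer $m\ge1$, the spectrum $m^{-r}(1+\cos m\omega)$ satisfies (2) with $A=2$. It gives $\langle T\phi_{0,0},\phi_{m,0}\rangle=m^{-r}/2$, while $D_{0,0,m,0}=2m+4$.

Next let $\psi$ be smooth, real, even, of norm 1 and supported in $1<|t|<2$. Put
$$\psi_K(t)=K^{-1/2}\psi(t/K)\cos(t^2/K),\qquad T=K^{1/2-r}\langle\cdot,\psi_K\rangle\psi_K.$$
We have $\partial_t^k(t^j\psi_K)=K^{j-1/2}\sum_\pm b_\pm(t/K)e^{\pm it^2/K}$, with $b_\pm$ bounded in $C_c^\infty([-2,2])$. This function is $O(K^{j-1/2})$, and van der Corput's lemma gives $|\omega^k\partial_\omega^j\hat\psi_K|\le CK^j$. By Leibniz's rule, the symbol $K^{1/2-r}\psi_K(t)\overline{\hat\psi_K(\omega)}e^{-it\omega}$ satisfies (2) with $A$ independent of $K$.

Let $f$ and $g$ be the restrictions of $\psi_K$ to the two half-lines. The kernel of $B_K$ vanishes for $|t-s|>K$, so $\langle B_Kf,g\rangle=0$. Hence $\|T-B_K\|_s\ge K^{1/2-r}\|f\|\,\|g\|$, and $\|f\|\,\|g\|\to1/4$. □

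The next result explains why the area $D$ must replace the index distance. It also shows that the Hölder ranges in Corollary 3.3 are exact.

PROPOSITION 4.2. (i) *There is a covariance operator of smoothness $\infty$ at the length $1+|t|$ that satisfies* (6) *in no local cosine basis.*

(ii) *There is one at the length $(1+|t|)^{1/2}$ for which no local cosine basis satisfies both* (6) *and* (5) *with $\mu<1$.*

PROOF. Suppose that a bounded $T$ satisfies (6). By Schur's test, its block $(p,q)$ has norm at most $C/(1+|p-q|^2)$. The window $g_p$ is supported in $[a_{p-1},a_{p+2}]$. Summing over block diagonals therefore gives
$$|\langle Tf,g\rangle|\le C(1+N)^{-1}\|f\|\,\|g\| \tag{17}$$
whenever $f$ and $g$ are supported on opposite sides of an interval containing $N$ of the points $a_p$.

Both examples are covariances $T=\sum_m\langle\cdot,\psi_m\rangle\psi_m$ of Gaussian series, with $\psi_m(t)=b_m^{-1/2}\psi((t-c_m)/b_m)$. The symbol is $\sum_mF((t-c_m)/b_m,b_m\omega)$, where $F(t,\omega)=\psi(t)\overline{\hat\psi(\omega)}e^{-it\omega}$ is a Schwartz function. In both, the supports have bounded overlap and $l$ is comparable to $b_m$ on the support of $\psi_m$. So (2) holds for all $r$.

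For (i), take $\psi$ as in Proposition 4.1, $c_m=0$ and $b_m=2^m$, $m\ge0$. The two halves $f,g$ of $\psi_m$ give $\langle Tf,g\rangle=1/4$. The number of points $a_p$ in $[-2^m,2^m]$ tends to infinity, contradicting (17).

For (ii), take a smooth $\psi\ge0$ supported in $[-5,5]$ and equal to 1 on $[-4,4]$, with $c_m=m^2$ and $b_m=m$, $m\ge10$. The normalized indicators $f,g$ of $[m^2-m,m^2]$ and $[m^2+3m,m^2+4m]$ give $\langle Tf,g\rangle\ge1$. By (17), the intervals $[m^2,(m+1)^2]$ contain boundedly many points $a_p$. So $a_p\ge cp^2$ for large $p$, whereas (5) with $\mu<1$ gives $a_p=o(p^2)$. □

We have not determined whether the loss $\delta$ is necessary, or whether the frame can be replaced by a basis when the length depends on frequency.

## APPENDIX A

**Proof of Theorem 2.1.** We collect the basic properties of atoms, build a binary tree of rectangles, and show that the cutoffs along its branches produce atoms.

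Fix a real even $\kappa\in\mathcal S$ whose Fourier transform equals 1 near 0 and is supported in $[-1/20,1/20]$. Let $\kappa_d(x)=d\,\kappa(dx)$. Its moments of positive order vanish, so Taylor's formula gives
$$\|F-\kappa_d*F\|_\infty\le C_nd^{-n}\|F^{(n)}\|_\infty. \tag{18}$$

From (7) and (12),
$$\lambda_z\le\frac{\lambda_z}{\varepsilon+1/M}\le u\le M\lambda_z,\qquad\lambda_z^{-1}\le w\le M\lambda_z^{-1}. \tag{19}$$
Using (12) again,
$$\lambda(t,\eta)\le M\lambda_z\ \text{ if }|\eta-\omega|\le w,\qquad\frac1{\lambda(s,\omega)}\le\frac M{\lambda_z}\ \text{ if }|s-t|\le u. \tag{20}$$
With (7), this gives
$$\frac{\lambda_z}{2M}\le\lambda\le2M\lambda_z\quad\text{on }R_z=[t-u,t+u]\times[\omega-w,\omega+w]. \tag{21}$$
The normalization at $z$ is the unitary map $f^\sharp(x)=\lambda_z^{1/2}e^{-i\lambda_z\omega x}f(t+\lambda_zx)$.

LEMMA A.1. *If $f$ is an atom at $z$, then $f^\sharp$ lies in a bounded subset of $\mathcal S$. For each $M\ge4$ there are functions $f^{\rm T}$, supported in $|s-t|\le u/10$, and $f^{\rm F}$, with Fourier transform supported in $|\eta-\omega|\le w/10$, such that every Schwartz seminorm of $(f-f^{\rm T})^\sharp$ and $(f-f^{\rm F})^\sharp$ is $O(M^{-n})$ for every $n$. The constants depend on $f$, $z$ and $\lambda$ only through the bounds of the atom.*

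PROOF. The seminorms $\|x^nF\|+\|y^n\hat F\|$ define the topology of $\mathcal S$. They are bounded for $F=f^\sharp$, by Definition 1 and the upper bounds in (19).

Let $\theta$ be smooth, equal to 1 on $[-1/20,1/20]$ and supported in $[-1/10,1/10]$. Put $f^{\rm T}(s)=\theta((s-t)/u)f(s)$. Since $u\ge\lambda_z$, the function $F=(f-f^{\rm T})^\sharp$ stays bounded in $\mathcal S$. Its norm is $O(M^{-n})$ for every $n$. The inequality $\|x^kF\|^2\le\|F\|\,\|x^{2k}F\|$ and its Fourier analogue give the same for all seminorms. The construction of $f^{\rm F}$ is identical on the Fourier side. □

For a rectangle $R=I\times\Omega$, let $R^*=I^*\times\Omega^*$ be its concentric dilate by the factor 100. Call $R$ *admissible* if $\lambda\le|I|$ and $1/\lambda\le|\Omega|$ on $R^*$. A *time split* produces two children by replacing $I$ with its left two thirds or its right two thirds. A *frequency split* does the same to $\Omega$. The dilate of a child lies in $R^*$.

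LEMMA A.2. *If $R$ has area at least* 20*, then either $\lambda\le|I|/3$ on $R^*$, or $1/\lambda\le|\Omega|/3$ on $R^*$.*

PROOF. Suppose that $\lambda(s_1,\eta_1)>|I|/3$ and $1/\lambda(s_2,\eta_2)>|\Omega|/3$ at two points of $R^*$. At the corner $(s_2,\eta_1)$, (7) gives both $\lambda>\frac7{30}|I|$ and $1/\lambda>\frac7{30}|\Omega|$. So $|I|\,|\Omega|<(30/7)^2<20$. □

Thus an admissible rectangle of area at least 20 has a split with two admissible children. We next construct an increasing chain of such splits that exhausts the plane.

Let $J_p=(-3/2)^p[-2/5,3/5]$. Then $J_p$ is the left or right two thirds of $J_{p+1}$, and the origin has relative position $2/5$ or $3/5$ in $J_{p+1}$, respectively. With $\lambda_0=\lambda(0,0)$, put
$$S(p,q)=4\lambda_0J_p\times4\lambda_0^{-1}J_q.$$
Call this rectangle *central* if $\lambda(0,\eta)\le|I|/2$ on $\Omega^*$ and $1/\lambda(s,0)\le|\Omega|/2$ on $I^*$. By (7), $S(0,0)$ is central and every central rectangle is admissible.

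If $S(p,q)$ is central, so is one of $S(p+1,q)$ and $S(p,q+1)$. Otherwise both alternatives of Lemma A.2 would fail for $S(p+1,q+1)$. If $S(p,q)$ and $S(p+1,q)$ are both central, then $\lambda\le(\frac13+\frac1{10})|I|$ on $S(p+1,q)^*$. So both time children of $S(p+1,q)$ are admissible. The same holds in frequency.

Starting from $S_0=S(0,0)$, pass successively to central rectangles $S_1,S_2,\dots$, increasing the smaller index whenever both moves are possible. Both indices tend to infinity. For if $p$ were eventually constant, $S(p+1,q)$ would be central for all large $q$, and the rule would increase $p$. The other case is symmetric.

Regard $S_h$ as a child of $S_{h+1}$. Split its sibling repeatedly into admissible children, by Lemma A.2, until the area is 16. We obtain a binary tree whose nodes of height $h\ge0$ are admissible rectangles of area $16(3/2)^h$. Different nodes are kept distinct even if their rectangles coincide.

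Choose smooth $\gamma_0,\gamma_1\ge0$ with $\gamma_0^2+\gamma_1^2=1$, such that $\gamma_0=1$ on $(-\infty,4/9]$ and $\gamma_0=0$ on $[5/9,\infty)$. At a time split of $I=[a,a+|I|]$, attach to the left and right children the multiplications by $\gamma_0((s-a)/|I|)$ and $\gamma_1((s-a)/|I|)$. At a frequency split, attach the corresponding Fourier multipliers. Let $\chi_R$ be the operator attached to $R$.

The cutoff of $S_h$ equals 1 around the origin, up to a distance of $1/25$ of the side being split. These sides grow geometrically in each variable, so $\sum_h\|f-\chi_{S_h}f\|<\infty$ for $f\in\mathcal S$. The product over the successive ancestors $R',R'',\dots$ of $R$,
$$V_R=\chi_R\chi_{R'}\chi_{R''}\cdots,$$
therefore converges strongly, and $V_{S_h}$ tends strongly to the identity. Each split preserves the sum of squared norms. Hence
$$\sum_{\text{leaves }R}\|V_Rf\|^2=\lim_h\|V_{S_h}f\|^2=\|f\|^2. \tag{22}$$

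LEMMA A.3. *Let $J$ be a bounded interval and let $\mathcal N$ be a set of nodes $I\times\Omega$ of equal height, all with $I\subset J$ and $|\Omega|\ge b$. If $f$ vanishes within distance $d$ of $J$, then for every $n\ge1$,*
$$\Big(\sum_{R\in\mathcal N}\|V_Rf\|^2\Big)^{1/2}\le C_n(bd)^{-n}\|f\|.$$
*The same holds with time and frequency exchanged.*

PROOF. We may assume that $\mathcal N$ is finite and that $f$ is supported on one side of $J$, say the right. Choose $S_h$ above all of $\mathcal N$, with $J$ interior to its time interval. It suffices to prove the bound, uniformly in $h$, for the finite products along the paths from $S_h$ to $\mathcal N$.

The frequency splits on these paths divide intervals of lengths $b_0<b_1<\cdots$, with $b_k\ge(3/2)^kb$. Each path contains at most one split of length $b_k$. Put $d_k=(4/5)^kd/5$, so that $\sum d_k\le d$. At each split of length $b_k$, convolve the pair of multipliers with $\kappa_{d_k}$. By (18), the pair changes uniformly by at most
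$$e_k=C_n(b_kd_k)^{-n}\le C_n'(5/6)^{kn}(bd)^{-n}.$$
Divide the new pair by $1+e_k$. It then defines a contraction $\mathbf L^2\to\mathbf L^2\oplus\mathbf L^2$ that lies within $2e_k$ of the original split and moves time supports by at most $d_k$.

Make these replacements for one $k$ at a time. No node with a split of length $b_k$ descends from another such node, and all splits are contractions. So the $k$th replacement changes the map $f\mapsto(V_Rf)_{R\in\mathcal N}$ by at most $2e_k$ in norm. The total change is $O((bd)^{-n})$.

The fully modified map annihilates $f$. Indeed, along every path the support stays to the right of $J$. On the path to $I\times\Omega\in\mathcal N$, the right endpoint of $I$ was created by taking the left child at some time split. The cutoff used there vanishes to the right of that endpoint. □

Every leaf contains a point of $Z$. To see this, let $y$ be its center. By maximality, $H_y$ meets some $H_z$ with $z\in Z$, and (7) gives $1/2\le\lambda_z/\lambda_y\le2$. The coordinates of $z$ and $y$ then differ by at most $3\lambda_y/8\le|I|/2$ and $3/(8\lambda_y)\le|\Omega|/2$. Choose one such point $z(R)$ for each leaf, and set
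$$\Pi_z=\sum_{z(R)=z}V_R^*V_R.$$
By (22), these positive operators sum to the identity.

Let $M\ge640$, and choose a height at which the area $E$ lies in $(M/60,M/40]$. Let $\mathcal N$ consist of the nodes of that height that contain $z=(t,\omega)$. Then $\langle\Pi_zf,f\rangle\le\sum_{\mathcal N}\|V_Rf\|^2$. For $I\times\Omega\in\mathcal N$ and $|s-t|\le40|I|$, admissibility gives
$$M\lambda(s,\omega)\ge M/|\Omega|\ge40|I|.$$
So $u=u_z(M)\ge40|I|$. Apply Lemma A.3 with $J=[t-u/40,t+u/40]$, $d=u/40$ and $b=40E/u$. It gives
$$\|\Pi_z^{1/2}f\|\le C_nM^{-n}\|f\|\quad\text{if }f\text{ is supported in }|s-t|\ge u/20. \tag{23}$$
For $4\le M<640$ this bound is trivial. The same argument applies in frequency. By duality, $\Pi_z^{1/2}$ maps unit vectors to atoms at $z$, with absolute bounds.

A bounded subset of $\mathcal S$ lies within $C_Nm^{-N}$, in $\mathbf L^2$, of the span of the first $m-1$ Hermite functions. By Lemma A.1, $\Pi_z^{1/2}$ is therefore compact, and its decreasing eigenvalues satisfy $\mu_m\le C_Nm^{-N}$. Take corresponding orthonormal eigenvectors $v_m$ and put $\varphi_{z,m}=\Pi_z^{1/2}v_m$, completing with zeros if the rank is finite. Then $\sum_m|\langle f,\varphi_{z,m}\rangle|^2=\langle\Pi_zf,f\rangle$, so the frame is tight. The tails of $\varphi_{z,m}$ in Definition 1 are at most
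$$C\min(M^{-2n},m^{-2N})\le CM^{-n}m^{-N}.$$
This proves Theorem 2.1. □

The construction also gives a density property that is needed below. Put $\|f\|_*=\|f\|_1+\|\hat f\|_1$.

LEMMA A.4. *Finite sums of atoms are dense in $\mathcal S$ for the norm $\|\cdot\|_*$.*

PROOF. For a leaf $R$ we have $V_R^*V_R\le\Pi_{z(R)}$. By (23) and its frequency analogue, the range of $V_R^*$ consists of atoms. So for $f\in\mathcal S$, the function
$$f_h=V_{S_h}^*V_{S_h}f=\sum_{\text{leaves }R\text{ below }S_h}V_R^*V_Rf$$
is a finite sum of atoms, and $f_h\to f$ in $\mathbf L^2$ by (22).

Multiplication by $s$ commutes with the time cutoffs. Its commutator with a frequency cutoff has norm $O(1/|\Omega|)$, and these norms are summable along the chain $S_h$. Applying this to finite products and passing to weak limits gives $\sup_h\|sf_h\|<\infty$. Likewise $\sup_h\|\eta\hat f_h\|<\infty$. Now apply $\|F\|_1^2\le C\|F\|\,\|xF\|$ to $f-f_h$ and to its Fourier transform. □

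## APPENDIX B

**Proof of Theorems 3.1 and 3.3.** By Proposition 2.1 we may assume that $l=\lambda$. Both theorems follow from one estimate on atoms. In it, constants depend on $r$, $\delta$ and the bounds of the atoms.

LEMMA B.1. *Let $[\Lambda]$ be symmetric, let $\Lambda$ satisfy* (2) *with $l=\lambda$ and $r\ge1$, and let $0<\delta<1/2$.*

(i) *If $f$ and $g$ are atoms at $z$ and $z'$, then $|[\Lambda](f,g)|\le CA\,D(z,z')^{-r+\delta}$.*

(ii) *Let $Z$ be separated, and let $f_z,g_z$ be atoms at $z\in Z$ with common bounds. For $K>0$, the matrix $|[\Lambda](f_z,g_{z'})|\,\mathbf 1_{D(z,z')>K}$ has norm at most $CA(1+K)^{1/2-r+\delta}$ on $\ell^2(Z)$.*

PROOF. Say that $(z,z')$ has *type* $(U,W)$ if $U$ and $W$ are the integer powers of 2 with $U\le\Delta_t<2U$ and $W\le\Delta_\omega<2W$. Then $1<UW\le D<4UW$. Set
$$M=4(UW)^{\delta/(4r+2)},\qquad\tau=C_0AM^{2r}(UW)^{-r},$$
where $C_0$ is large. Let $u,w,u',w'$ be the radii (12) at $z$ and $z'$. Call a quantity *negligible* if it is $O(A(UW)^{-n})$ for every $n$.

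Normalizing $f$ at $z$ and $g$ at $z'$, (1) gives
$$|[\sigma](f,g)|\le\|\sigma\|_\infty\,(\lambda_{z'}/\lambda_z)^{1/2}\,\|\widehat{f^\sharp}\|_1\,\|g^\sharp\|_1. \tag{24}$$
Since $\lambda_{z'}/\lambda_z<4UW$, Lemma A.1 has the following consequence. When $\|\sigma\|_\infty\le CA$, replacing $f$ or $g$ by either of its truncations changes $[\sigma](f,g)$ negligibly.

Let $P_\omega$ denote convolution in $\omega$ with $\kappa_U$, and $P_t$ convolution in $t$ with $\kappa_W$. Say that the pair is *apart in time* if $|t-t'|\ge(u+u')/5$. In that case $U\le6|t-t'|$, so the supports of $f^{\rm T}$ and $g^{\rm T}$ are at distance at least $|t-t'|/2\ge U/12$. Moving the convolution in (1) onto $\widehat{f^{\rm T}}(\eta)e^{is\eta}$ turns this function into
$$\int f^{\rm T}(x)\,\hat\kappa\Big(\frac{s-x}U\Big)e^{i(s-x)\eta}\,dx,$$
which vanishes for $s$ in the support of $g^{\rm T}$. So $[P_\omega\sigma](f^{\rm T},g^{\rm T})=0$, and $[P_\omega\sigma](f,g)$ is negligible. In the same way, $[P_t\sigma](f,g)$ is negligible if the pair is *apart in frequency*, meaning that $|\omega-\omega'|\ge(w+w')/5$.

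Define four symbols, which depend on the pair only through its type:
$$\Lambda_0=\Lambda,\quad\Lambda_1=(1-P_\omega)\Lambda,\quad\Lambda_2=(1-P_t)\Lambda,\quad\Lambda_3=(1-P_t)(1-P_\omega)\Lambda.$$
Take $\nu=0,1,2,3$ according as the pair is apart in neither variable, in time only, in frequency only, or in both. Then $[\Lambda-\Lambda_\nu](f,g)$ is negligible. We claim that, after possibly exchanging $(f,z)$ with $(g,z')$,
$$\lambda_{z'}/\lambda_z\le M,\qquad|\Lambda_\nu|\le\tau\ \text{ on }\ \Sigma=\operatorname{supp}g^{\rm T}\times\operatorname{supp}\widehat{f^{\rm F}}. \tag{25}$$
The exchange does not alter $|[\Lambda](f,g)|$. This is the only use of symmetry.

*Case $\nu=0$.* Arrange that $\lambda_{z'}\le\lambda_z$. The rectangles $R_z$ and $R_{z'}$ meet, so (21) gives $\lambda_z\le4M^2\lambda_{z'}$. By (19),
$$UW\le4M^2(\lambda_z+\lambda_{z'})(\lambda_z^{-1}+\lambda_{z'}^{-1})\le CM^4\le C'(UW)^{1/2}.$$
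Thus $UW$ is bounded, and (25) holds for large $C_0$.

*Case $\nu=1$.* Arrange that $w\le w'$. Then $\lambda_{z'}/\lambda_z\le\lambda_{z'}w'\le M$ and $W\le3w'\le3M/\lambda_{z'}$. By (21), $\lambda\le6M^2/W$ on $R_{z'}$. If $(s,\eta)\in\Sigma$, then $|\eta-\omega'|\le w'/2$. So $(s,\eta+\zeta)\in R_{z'}$ for $|\zeta|\le w'/2$, and for these $\zeta$,
$$\Big|\Lambda(s,\eta+\zeta)-\sum_{j<r}\frac{\zeta^j}{j!}\partial_\omega^j\Lambda(s,\eta)\Big|\le CA\Big(\frac{M^2|\zeta|}W\Big)^r.$$
For $|\zeta|>w'/2\ge W/6$, the same bound holds for each term on the left separately. Integration against $\kappa_U(\zeta)$ gives $|\Lambda_1(s,\eta)|\le\tau$.

*Case $\nu=2$.* Arrange that $u'\le u$. Then $\lambda_{z'}\le u\le M\lambda_z$ and $U\le3u\le3M\lambda_z$. So $1/\lambda\le6M^2/U$ on $R_z$. If $(s,\eta)\in\Sigma$ and $|\zeta|\le u/2$, then $(s+\zeta,\eta)\in R_z$. The preceding Taylor argument, now in time, gives $|\Lambda_2|\le\tau$ on $\Sigma$.

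*Case $\nu=3$.* Arrange that $\lambda_{z'}\le\lambda_z$. By (2) and (7), the time derivatives of $\Lambda$ of order at most $r$ grow at most polynomially in $\omega$, locally uniformly in $t$. Hence $\partial_t^r$ commutes with $P_\omega$. Two applications of (18) give, everywhere,
$$|\Lambda_3|\le C(UW)^{-r}\|\partial_t^r\partial_\omega^r\Lambda\|_\infty\le\tau.$$
This proves (25).

Put $\sigma_\nu=\Lambda_\nu\mathbf 1_{\{|\Lambda_\nu|\le\tau\}}$, and let $\Gamma$ be any rectangle containing $R_z\cup R_{z'}$. Then $\Gamma\supset\Sigma$, so $\sigma_\nu\mathbf 1_\Gamma=\Lambda_\nu$ on $\Sigma$. Passing to $(f^{\rm F},g^{\rm T})$ and back, we obtain
$$[\Lambda](f,g)=[\sigma_\nu\mathbf 1_\Gamma](f,g)+\text{a negligible term}. \tag{26}$$
By (24) and (25), this is at most $C\tau M^{1/2}\le C'A(UW)^{-r+\delta}$ in modulus. Part (i) is proved.

Apply (i) to $\Lambda=1$, for which $r$ is arbitrary. It gives
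$$|\langle f,g\rangle|\le C_nD(z,z')^{-n}\quad\text{for every }n. \tag{27}$$
By (11) and Schur's test, the Gram matrices of $\{f_z\}$ and $\{g_z\}$ are bounded. Both families therefore satisfy Bessel's inequality with a constant $C$. Consequently, for every Hilbert–Schmidt operator $S$,
$$\sum_{z,z'}\big(|\langle Sf_z,g_{z'}\rangle|^2+|\langle Sg_{z'},f_z\rangle|^2\big)\le C\|S\|_{HS}^2. \tag{28}$$

Fix a type, and partition the plane into a grid of rectangles $G$ with sides $U$ and $W$. Consider the pairs of this type with $z\in G$. They satisfy $z'\in5G$ and $R_z\cup R_{z'}\subset\Gamma=6MG$, the dilates being concentric. Their boxes lie in $6G$, so there are $O((UW)^2)$ such pairs. The four operators with symbols $\sigma_\nu\mathbf 1_\Gamma$ have Hilbert–Schmidt norms
$$(2\pi)^{-1/2}\|\sigma_\nu\mathbf 1_\Gamma\|_{\mathbf L^2(\mathbb R^2)}\le C\tau M(UW)^{1/2}.$$
By (26) and (28), the sum over these pairs satisfies
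$$\Big(\sum|[\Lambda](f_z,g_{z'})|^2\Big)^{1/2}\le CA(UW)^{1/2-r+\delta/2}.$$

Both points of a pair of this type belong to $Z_{U,W}=\{z\in Z:1/(2W)<\lambda_z<2U\}$. The rectangles $5G$ have bounded overlap. For $x,y\in\ell^2(Z)$, the Cauchy–Schwarz inequality now gives
$$\sum_{\text{type }(U,W)}|[\Lambda](f_z,g_{z'})|\,|x_z|\,|y_{z'}|\le CA(UW)^{1/2-r+\delta/2}\,\|x\|_{\ell^2(Z_{U,W})}\|y\|_{\ell^2(Z_{U,W})}.$$
A given point lies in at most $p+2$ of the sets $Z_{U,W}$ with $UW=2^p$. These types together therefore contribute a matrix of norm at most $CA(p+2)2^{p(1/2-r+\delta/2)}$. Summing over $p\ge1$ with $2^p>K/4$ proves (ii). □

We now prove Theorem 3.1. The functions $m^{r+2}\varphi_{z,m}$ are atoms with common bounds, so (i) gives (13). For fixed $m,m'$ and $K\ge1$, part (ii) bounds the matrix of entries with $mm'D>K$ by
$$CA(mm')^{-r-2}\Big(1+\frac K{mm'}\Big)^{1/2-r+\delta}\le CA(mm')^{-2}K^{1/2-r+\delta}.$$
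Summing over $m,m'$ shows that the matrix of all discarded entries has norm at most $CAK^{1/2-r+\delta}$. For $K=1$ every entry is discarded. Taking $r=1$ and $\delta=1/4$, we see that the whole matrix has norm at most $CA$, with $C$ absolute.

It remains to show that this matrix represents $T$, which is not yet known to be bounded. Let $f$ be an atom at $z_0$. By (27), $|\langle f,\varphi_{z,m}\rangle|\le Cm^{-2}D(z_0,z)^{-3}$. Also
$$\|\varphi_{z,m}\|_*\le C(\lambda_z^{1/2}+\lambda_z^{-1/2})\le C_{z_0}D(z_0,z)^{1/2}.$$
By (11), the frame expansion of $f$ converges absolutely for $\|\cdot\|_*$. The form $[\Lambda]$ is continuous for this norm. Expanding both arguments therefore gives $|[\Lambda](f,g)|\le CA\|f\|\,\|g\|$ for finite sums of atoms. Lemma A.4 extends this to $\mathcal S$, so $\|T\|_s\le CA$. Since $f\mapsto(\langle f,\varphi_{z,m}\rangle)$ is an isometry, $\|T-B_K\|_s$ is at most the norm of the discarded matrix. This is (14). □

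For Theorem 3.3, boundedness follows from Theorem 3.1. Write $\phi_{p,k}=\psi^+_{p,k}+\psi^-_{p,k}$, where
$$\psi_{p,k}^\pm(s)=(2l_p)^{-1/2}g_p(s)e^{\pm i\xi_{p,k}(s-a_p)}.$$
Since $|l_{p+1}/l_p-1|\le\varepsilon$, the points $(a_p,\pm\xi_{p,k})$ form a separated set. For the same reason, the normalized functions $2^{-1/2}g_p(a_p+l_px)$ are bounded in $C_c^\infty([-1/2,3/2])$. Here $w=M/l_p$, and (19) gives $u/20>3l_p/2$ for $M\ge40$. So the $\psi_{p,k}^\pm$ are atoms at these points, with common bounds.

Each entry $\langle T\phi_{p,k},\phi_{q,j}\rangle$ is a sum of four entries between such atoms, and each of the four areas is at least $D_{p,k,q,j}$. Parts (i) and (ii) of Lemma B.1 give the two estimates, and (11) gives the number of entries. □

## APPENDIX C

**Proof of Theorem 3.2.** We estimate the symbol of a rank one operator and then sum. Let $f$ and $g$ be atoms at $z$ and $z'$. The symbol of $\langle\cdot,f\rangle g$ at $x=(s,\eta)$ is $F(x)=g(s)\overline{\hat f(\eta)}e^{-is\eta}$. Up to a constant of modulus 1, it equals
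$$\Big(\frac{\lambda_z}{\lambda_{z'}}\Big)^{1/2}g^\sharp\Big(\frac{s-t'}{\lambda_{z'}}\Big)\,\overline{\widehat{f^\sharp}\big(\lambda_z(\eta-\omega)\big)}\;e^{-i(s-t)(\eta-\omega')}.$$
With $\Delta_t$, $\Delta_\omega$ and $D=D(z,z')$ as in (9), put
$$E_t=|s-t|+\lambda_x+\Delta_t,\qquad E_\omega=|\eta-\omega'|+\lambda_x^{-1}+\Delta_\omega,\qquad E=E_tE_\omega.$$
Then $E\ge D(x,z)$, $E\ge\lambda_z/\lambda_{z'}$, $E_t\le E\lambda_x$ and $E_\omega\le E/\lambda_x$. Leibniz's rule gives
$$|\partial_s^k\partial_\eta^jF(x)|\le CE\,E_\omega^kE_t^j\,\Theta\le C\lambda_x^{j-k}E^{k+j+1}\Theta, \tag{29}$$
where
$$\Theta=\max_{k'\le k}\Big|(g^\sharp)^{(k')}\Big(\frac{s-t'}{\lambda_{z'}}\Big)\Big|\;\max_{j'\le j}\Big|\big(\widehat{f^\sharp}\big)^{(j')}\big(\lambda_z(\eta-\omega)\big)\Big|.$$

Set $M=(E/D)^{1/2}/5$. We claim that $\Theta\le C_nM^{-n}$ for every $n$. If $M<4$, this follows from the boundedness in Lemma A.1. Let $M\ge4$, and suppose that both $|s-t'|\le u_{z'}(M)$ and $|\eta-\omega|\le w_z(M)$. By (19), $|s-t|\le M\Delta_t$ and $|\eta-\omega'|\le M\Delta_\omega$. By (7) and (20),
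$$\lambda_x\le\lambda(t,\eta)+|s-t|\le2M\Delta_t,\qquad\lambda_x^{-1}\le\frac1{\lambda(s,\omega')}+|\eta-\omega'|\le2M\Delta_\omega.$$
Then $E\le16M^2D$, which contradicts the choice of $M$. So either $s$ lies outside the support of $g^{\rm T}$, or $\eta$ lies outside that of $\widehat{f^{\rm F}}$. Lemma A.1 proves the claim. Inserting it in (29) gives
$$|\partial_s^k\partial_\eta^jF(x)|\le C\lambda_x^{j-k}\,D(z,z')^{k+j+3}\,D(x,z)^{-2}. \tag{30}$$

Now define
$$\Lambda(s,\eta)=\sum_{z,m,z',m'}\langle T\varphi_{z,m},\varphi_{z',m'}\rangle\,\varphi_{z',m'}(s)\,\overline{\hat\varphi_{z,m}(\eta)}\,e^{-is\eta}.$$
By (15), (30) and (11), the series differentiated $k$ times in $s$ and $j$ times in $\eta$ converges absolutely, with sum at most $A_{k,j}\lambda_x^{j-k}$. By (10), the convergence is locally uniform. So $\Lambda$ has smoothness $\infty$ at the length $\lambda$.

Restrict both pairs of indices to a finite set, and let this set increase. The partial sums are uniformly bounded, and they are the symbols of finite rank operators that converge strongly to $T$. Dominated convergence in (1) shows that $\Lambda$ is the symbol of $T$. □
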